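# Partially Observable Minimum-Age Scheduling: When Are the Greedy and Index Policies Optimal?

Claude

*Autonomous unpublished manuscript*

**Abstract.** An access point (AP) samples one of $N$ sensors in each slot and pays the age of information (AoI) that it finds there. The ages are hidden, and each sensor fails to refresh its information with probability $p$ per slot. This paper asks when simple priority rules are optimal, for identical sensors with untruncated ages as $N\to\infty$. We 1) find the optimal average AoI in closed form, and a policy attaining it, for every $p\le 3/4$; 2) prove that the greedy policy is asymptotically optimal if and only if $p\in(0,2/3)\cup[p_0,3/4)$, where $p_0\approx0.74974$ is an explicit algebraic number; and 3) prove that the single-sensor problem is not Whittle indexable for any $p>\sqrt3-1$, either without discounting or with a discount factor close to one. For $p\le\sqrt3-1$, the undiscounted problem is indexable up to the break-even price of a steady-state sensor, and the resulting index policy is asymptotically optimal.

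## I. Introduction

Age of information (AoI) measures how long ago the newest available observation of a process was made [2]. When unreliable sensors watch the same process, their ages differ, and a monitor would like to query the freshest one. Often it can learn the age of a sensor only by querying it.

### A. Minimum-Age Scheduling with Many Sensors

Shao, Cao, Liew and Chen [1] modeled this task as a partially observable restless bandit. They studied the greedy policy, which always queries a sensor of least expected age, and approximated its performance by that of a relaxed policy. They did not determine the optimal policy. They also noted that the Whittle index theory for two-state hidden arms does not cover their model.

One might expect these difficulties to vanish when sensors are plentiful. The AP can then replace a stale sensor at any time by one that is almost in steady state. The greedy policy keeps a sensor while it is better than average and replaces it otherwise. We ask: *is this optimal, and if it is not, does the Whittle index repair it?*

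### B. Related Work

**Minimum-age scheduling.** The closest work is [1], from which we take the model and the description of beliefs by evolution branches. Its universal lower bound equals $1$ as soon as $N(1-p)\ge1$. Greedy scheduling is optimal in symmetric broadcast networks with observable ages [3]. Other partially observable AoI models are treated in [4], [5]. In [3]–[5] the cost is the age at the receiver, whereas ours is the age of the sampled sensor.

**Greedy policies for hidden arms.** For identical, positively correlated two-state arms, the greedy policy has a round-robin structure and is optimal [6], [7]. Ouyang and Teneketzis [8] gave sufficient conditions for multi-state arms, under which all beliefs remain stochastically ordered. That ordering fails here: one slot after age $2$ is observed, the belief is not comparable with the steady state.

**Index policies.** Whittle's index [9] is asymptotically optimal under a stability condition when a fixed fraction of the arms is played [10]. That limit differs from ours, where only one arm is played. Two-state hidden arms are indexable [11], and so are multi-state arms with discount factor at most $1/2$ [12]. Recent work gives sufficient conditions for three states [13], or approximates the index assuming that it exists [14]. Potential functions, which we use for the lower bound, are a standard tool and underlie the approximation guarantees of [15].

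### C. Contributions

The table summarizes our results for identical sensors as $N\to\infty$. The index policy uses only prices up to the break-even price of a steady-state sensor (Section V).

| Error probability | An optimal policy | Greedy policy | Index policy |
|---|---|---|---|
| $0<p<2/3$ | threshold | optimal | optimal |
| $2/3\le p\le\sqrt3-1$ | detour | suboptimal | optimal |
| $\sqrt3-1<p<p_0$ | detour | suboptimal | not indexable |
| $p_0\le p<3/4$ | threshold | optimal | not indexable |
| $p=3/4$ | threshold | suboptimal | not indexable |
| $3/4<p<1$ | not determined | suboptimal | not indexable |

The *detour policy* leaves a sensor that reports age $3$, visits another sensor, and then comes back. The delay gives the first sensor more time to refresh. The same effect destroys indexability: when samples become more valuable, it can pay to wait longer before taking one.

## II. System Model

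### A. Age of Information of the Sensors

Fix $p\in(0,1)$, and put $q=1-p$ and $h=1/q$. The ages $a_n^t$, $n=1,\dots,N$, are independent Markov chains. In each slot an age resets to $1$ with probability $q$ and otherwise grows by one. Ages are not truncated. They start in the steady state, which gives probability $qp^{j-1}$ to age $j$ and has mean $h$.

### B. Sampling Policy of the AP

In slot $t$, a possibly randomized policy $\mu$ selects a sensor $n^t$ using past observations. The AP then observes and pays $a^t_{n^t}$. Let

$$
J_N(\mu)=\limsup_{T\to\infty}\frac1T\sum_{t=1}^T\mathbb E\,a^t_{n^t},\qquad J_N^*=\inf_\mu J_N(\mu).
$$

We call $\mu$ *asymptotically optimal* if $J_N(\mu)-J_N^*\to0$ as $N\to\infty$. Constants in $O(\cdot)$ do not depend on $N$.

As in [1], a sensor is in *belief state* $(k,i)$ if it was last sampled $i$ slots ago and reported age $k$. Its present age is $j\le i$ with probability $qp^{j-1}$, and is $k+i$ with probability $p^i$. The expected age is therefore $h-p^i(h-k)$. We call $p^i(h-k)$ the *gain* of the sensor. A sensor that has never been sampled has gain $0$ and $i=\infty$.

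The *current* sensor is the one sampled in the last slot. The *previous* sensor is the most recently sampled of the others. The *idle* sensor is one with the largest $i$.

**Definition 1 (three policies).**

1. The *greedy policy* $\mu'$ samples a sensor of largest gain, preferring the current sensor in a tie.
2. The *threshold policy* $\mu_L$ samples the current sensor if it reported an age at most $L$, and the idle sensor otherwise.
3. The *detour policy* $\mu_D$ samples the current sensor if it reported age $1$ or $2$. Otherwise it samples the previous sensor if that sensor last reported age $3$, and the idle sensor if not.

**Lemma 1 (drift).** *Let $g_t$ be the gain of the sensor sampled in slot $t$. For a constant $c$ and a uniformly bounded function $\Phi_t$ of the history before slot $t$, define the drift*

$$
\delta_t=g_t-c+\mathbb E[\Phi_{t+1}\mid\text{history},n^t]-\Phi_t .
$$

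*Then $\frac1T\sum_{t\le T}\mathbb E\,a^t_{n^t}=h-c-\frac1T\sum_{t\le T}\mathbb E\,\delta_t+O(1/T)$.*

*Proof.* We have $\mathbb E\,a^t_{n^t}=h-\mathbb E\,g_t$, and the terms in $\Phi$ telescope. ∎

**Lemma 2 (the idle sensor).** *Given the history, the idle sensor has age $j$ with probability $qp^{j-1}$ for every $j\le N$. Its gain $\xi_t$ satisfies $\mathbb E|\xi_t|\le(N+1)h^2p^N$ under every policy.*

*Proof.* Sampled sensors have distinct values of $i$, so the idle sensor has $i\ge N$. This gives the first claim. It also gives $|\xi_t|\le\sum_{N\le i<t}p^i(h+\sum_na_n^{t-i})$, and we take expectations. ∎

## III. The Greedy Policy

In a large network, the greedy policy can be evaluated without relaxing it. Define

$$
w_j=(j-1)qp^{j-1},\qquad
y_L=\frac{h+\sum_{j\le L}jw_j}{1+\sum_{j\le L}w_j},\qquad
c_L=p^{L+1}(h+L-y_L).\tag{1}
$$

**Proposition 3 (performance of the greedy policy).** *For every fixed $L\ge1$, $J_N(\mu_L)=h-c_L+O(Np^N)$. Moreover,*

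$$
J_N(\mu')=h-c_{\lfloor h\rfloor}+O(Np^N).
$$

*Proof.* Set $v_k=0$ for $k>L$, and consider the equations

$$
v_k=p(h-k)-c+qv_1+pv_{k+1}\quad(k\le L),\qquad c=\sum_{j\le L}qp^{j-1}v_j.\tag{2}
$$

Writing $py=ph-c+qv_1$, we get $v_k=\sum_{j=k}^Lp^{j-k+1}(y-j)$. The last equation of (2) becomes $h-y=\sum_{j\le L}w_j(y-j)$. Thus (2) has a unique solution, with $y=y_L$ and $c=p(h-y)+qv_1=c_L$.

Apply Lemma 1 with $\Phi=v_k$, where $k$ is the last observed age. Under $\mu_L$, the drift is $0$ when $k\le L$ and $\xi_t$ when $k>L$. Lemma 2 gives the first claim.

Now let $L=\lfloor h\rfloor$ and $\theta=L+1-h>0$. By induction, the greedy policy leaves a sensor only after it reports an age above $L$. Indeed, the sensors already left have negative gain, while a current sensor with $k\le L$ has nonnegative gain. So the drift is again zero when $k\le L$.

When $k>L$, we have $\xi_t\le g_t\le0$. If the selected sensor has $i\ge L$, the drift equals $g_t$. If it has $i<L$, the drift differs from $g_t$ by a bounded amount, and $|\xi_t|\ge|g_t|\ge\theta p^L$. By Markov's inequality, this event has probability $O(Np^N)$. Hence $\mathbb E|\delta_t|=O(Np^N)$. ∎

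## IV. The Optimal Policy

### A. A Tight Lower Bound

For $p\le3/4$, put $r_k=\max\{h-k,0\}$, $\varepsilon=r_3\in[0,1]$ and $\Delta=1-qp-qp^3$. Define

$$
u_S=\frac{p\varepsilon-qp^2}{1+qp+2qp^2},\qquad
u_D=\frac{p^4\varepsilon}{\Delta(1+qp^4)},\tag{3}
$$

$$
c(u)=p^2+\frac{qp^2\,[(1+p)r_2+(1+p+p^2)u]}{1+qp}.\tag{4}
$$

For $p\ge2/3$, $u_S$ and $u_D$ are the relative values of observing age $3$ when the AP responds by staying and by making a detour, respectively.

**Lemma 4 (the crossing point).** *The equation*

$$
(3p-2-q^2p)(1-qp-qp^3)(1+qp^4)=p^3(3p-2)(1+qp+2qp^2)
$$

*has a unique root $p_0\approx0.74974$ in $(2/3,3/4)$. On $[2/3,3/4]$, $u_S-u_D$ has the sign of $p-p_0$.*

*Proof.* See Appendix A. ∎

**Theorem 5 (optimal sampled AoI).** *Let $p\le3/4$ and $u=\max\{u_S,u_D\}$. For every $N\ge1$,*

$$
J_N^*\ge h-c(u).
$$

*This bound is attained up to $O(Np^N)$ by $\mu_1$ for $p\le1/2$, by $\mu_2$ for $1/2\le p\le2/3$, by $\mu_D$ for $2/3\le p\le p_0$, and by $\mu_3$ for $p_0\le p\le3/4$.*

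*Proof.* We construct a bounded potential whose drift is nonpositive under every action. It includes an interaction between the current and previous sensors, because they compete for the next slot.

*Step 1: constants.* Group all ages above $3$ into class $4$. Put $r_4=v_4=0$ and $v_3=u$, and define $v_1,v_2,c$ by

$$
v_k=pr_k-c+qv_1+pv_{k+1}\quad(k=1,2),\qquad c=qv_1+qpv_2+qp^2u.\tag{5}
$$

Solving gives $c=c(u)$ and

$$
v_2=\frac{p[r_2+(1-qp)u]}{1+qp},\qquad v_1=v_2+p(r_1-r_2)+p(v_2-u).\tag{6}
$$

Let $s=c-qv_1=qpv_2+qp^2u\ge0$. For $p\ge2/3$, the quantity $p\varepsilon-s-u$, viewed as a function of $u$, is decreasing and vanishes at $u_S$. Hence

$$
p\varepsilon-s\le u.\tag{7}
$$

This also holds for $p<2/3$, where $\varepsilon=u=0$.

Put $\alpha_1=p^4/\Delta$, $\alpha_2=p^2(1-qp)/\Delta$ and $\alpha_3=1$. Substitution gives

$$
\alpha_k=p(q\alpha_1+p\alpha_{k+1})\quad(k=1,2),\qquad q\alpha_1+qp\alpha_2+p^2=p^2/\Delta.\tag{8}
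$$

Appendix A verifies that $0\le\alpha_k\le1$, that $0\le u\le\varepsilon/2$, and that

$$
\begin{aligned}
v_2&\ge u+p^2(r_2-\varepsilon)+(1-\alpha_2)p^2\varepsilon,\\
v_1&\ge u+p^2(r_1-\varepsilon+u)+(1-\alpha_1)p^2\varepsilon.
\end{aligned}\tag{9}
$$

*Step 2: the potential.* Let $k$ and $l$ be the classes last reported by the current and previous sensors. Let $i\ge2$ be the time since the previous sensor was sampled. If there is no previous sensor, take $l=4$. Define $B(l,i)=p^ir_l$ for $i\ge3$, and

$$
B(1,2)=p^2r_1+p^3u,\qquad B(l,2)=p^2r_l-qp^2u\ \ (l=2,3),\qquad B(4,2)=0.
$$

Since $u\le\varepsilon$, $B(l,i)$ is nonincreasing in $i$. So is $B(l,i)-B(3,i)$ for $l\le3$.

Set $R(k,i)=B(3,i)-\alpha_kp^i\varepsilon$ for $k=1,2$, and $R(k,i)=0$ for $k=3,4$. Let

$$
\Phi(k,l,i)=v_k+B(l,i)-R(k,i)\mathbf 1_{\{l\le3\}}.\tag{10}
$$

Our potential is $\Phi+Z$, where $Z$ is the sum of the positive parts of the gains of all the other sensors. Their values of $i$ are distinct or infinite, so $0\le Z\le h^2$.

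*Step 3: sampling the current sensor.* This action does not increase $Z$. The next triple is $(1,l,i+1)$ with probability $q$, and $(\min\{k+1,4\},l,i+1)$ otherwise.

Suppose that $k\le2$. If $l=4$, then (5) makes the drift nonpositive. If $l\le3$, then

$$
\Phi=v_k+[B(l,i)-B(3,i)]+\alpha_kp^i\varepsilon,
$$

and the same formula holds at the next triple. By (5) and (8), the drift is at most the change in the bracket, which is nonpositive.

Suppose that $k\ge3$. Since $R(1,i+1)\ge0$, the drift is at most $pr_k-s-v_k$. This is nonpositive by (7) and $s\ge0$.

*Step 4: sampling another sensor.* The observed class $j$ equals $1$ with probability $q$ and $2$ with probability $qp$. Let $\nu$ be the probability of class $3$. Then $\nu=qp^2$, unless the AP selects the previous sensor and $i=2$. In that case $\nu=p^2$ if $l=1$, and $\nu=0$ otherwise.

The next triple is $(j,k,2)$, and $\Phi(3,k,2)-\Phi(4,k,2)=u$. Using (5) and (8), we obtain

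$$
\mathbb E\,\Phi(j,k,2)-c=\Lambda_k+(\nu-qp^2)u,
$$

where

$$
\begin{aligned}
\Lambda_4&=0,&\Lambda_3&=p^4\varepsilon/\Delta-qp^4u,\\
\Lambda_2&=\Lambda_3+p^2(r_2-\varepsilon),&\Lambda_1&=\Lambda_3+p^2(r_1-\varepsilon+u).
\end{aligned}
$$

If the AP selects the previous sensor, its gain plus $(\nu-qp^2)u$ is at most $B(l,i)$, and $Z$ does not increase.

If it selects a third sensor, the gain is at most the term that leaves $Z$. The previous sensor enters $Z$ with the term $p^{i+1}r_l\le B(l,i)$.

In both cases the drift is at most

$$
B(l,i)+\Lambda_k-\Phi(k,l,i)=\Lambda_k-v_k+R(k,i)\mathbf 1_{\{l\le3\}}.
$$

For $k=4$ this is zero. For $k=3$ it is nonpositive, because $\Lambda_3\le u$ is equivalent to $u\ge u_D$. For $k\le2$ it is nonpositive by (9), because $R(k,i)\le(1-\alpha_k)p^2\varepsilon$. Lemma 1 now gives the lower bound.

*Step 5: attainment.* For $p\le1/2$ and for $1/2\le p\le2/3$, (5) reduces to (2) with $L=1$ and $L=2$, respectively. For $p\ge2/3$, taking $u=u_S$ in (5) solves (2) with $L=3$, so

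$$
c_3=c(u_S).\tag{11}
$$

Proposition 3 and Lemma 4 therefore cover the three threshold policies.

For $2/3\le p\le p_0$ we have $u=u_D=\Lambda_3$. Run $\mu_D$ with the potential $\Phi$ alone. This policy keeps $l\in\{3,4\}$. By the computations in Steps 3 and 4, its drift is zero when it stays or returns to the previous sensor, and is $\xi_t$ when it samples the idle sensor. Lemmas 1 and 2 finish the proof. ∎

### B. The Optimality Region of the Greedy Policy

**Theorem 6 (optimality of the greedy policy).** *For $p\in(0,1)$, the greedy policy is asymptotically optimal if and only if*

$$
p\in(0,2/3)\cup[p_0,3/4).
$$

*On this set, $J_N(\mu')-J_N^*=O(Np^N)$.*

*Proof.* For $p<2/3$, combine Proposition 3 and Theorem 5. For $2/3\le p<3/4$, (11) shows that the greedy policy has limiting cost $h-c(u_S)$. Since $c(\cdot)$ is strictly increasing, this is optimal exactly when $u_S\ge u_D$, that is, when $p\ge p_0$. For $p\ge3/4$, Appendix B gives a strictly better policy. ∎

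## V. The Decoupled POMDP and the Whittle Index

Consider the partially observable Markov decision process (POMDP) of a single sensor. For each sample, the AP receives a price $\lambda$ and pays the sampled age. Resting earns nothing. This is Whittle's problem with subsidy $-\lambda$ for resting.

First require the AP to stop forever after observing an age at least $h$. Until then, each sample reports a larger age than the preceding one with probability at least $p^h$. The expected number of samples is therefore bounded uniformly over policies. So the optimal total reward $V(k)$ after observing $k$ is finite, continuous and nondecreasing in $\lambda$. It vanishes for $k\ge h$, and for $k<h$,

$$
V(k)=\max\Big\{0,\ \sup_{i\ge1}Q(k,i)\Big\},\tag{12}
$$

where

$$
Q(k,i)=U(k,i)+p^iV(k+i),\qquad
U(k,i)=\lambda-h+p^i(h-k)+\sum_{j\le i}qp^{j-1}V(j).
$$

Sampling a steady-state sensor is worth $S=\lambda-h+\sum_jqp^{j-1}V(j)$. This is continuous and strictly increasing in $\lambda$. Its zero $\lambda_c$ is the *break-even price*.

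For $\lambda\le\lambda_c$ we have

$$
Q(k,i)\le p^i[h-k+V(k+i)].\tag{13}
$$

Thus (12) also holds for $k\ge h$. A nonnegative solution of (12) bounds the reward of every policy over every finite horizon. Hence, for $\lambda\le\lambda_c$, the stopping requirement costs nothing.

**Definition 2 (indexability).** State $(k,i)$ is *active* if $Q(k,i)>\max\{0,\sup_{j>i}Q(k,j)\}$. It is *strictly passive* if the opposite strict inequality holds. The problem is *indexable up to* $\lambda_c$ if the active set is nondecreasing on $(-\infty,\lambda_c]$. The *index* of a state is then the infimum of the prices at which it is active. A *reversal* is a state that is active at one price and strictly passive at a higher price.

A reversal rules out Whittle indexability under any convention for ties. In a large network, a sensor that is almost in steady state is always available. We therefore let the *index policy* sample the sensor with the smallest index below $\lambda_c$, and the idle sensor if there is none.

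**Lemma 7 (increments of the value).** *Let $\lambda\le\lambda_c$ and $d_k=V(k)-V(k+1)$. Then $d_k\ge0$. If $V(m)=0$, then $d_k\le p+\dots+p^{m-k}$ for $k<m$.*

*Proof.* Both claims follow by downward induction on $k$ from (12) and

$$
Q(k,i)-Q(k+1,i)=p^i(1+d_{k+i}).\qquad∎\tag{14}
$$

**Theorem 8 (threshold for indexability).**

1. *If $p\le\sqrt3-1$, the problem is indexable up to $\lambda_c$, and the cost of the index policy is $J_N^*+O(Np^N)$.*
2. *If $p>\sqrt3-1$, there is a reversal at prices at most $\lambda_c$. It persists for all discount factors sufficiently close to one.*

*Proof.* The condition $p\le\sqrt3-1$ is equivalent to $h-3\le p$. Assume it, so that $V(j)=0$ for $j\ge4$. States with $k\ge h$ are never active. For $k<h$ and $(k,i)\ne(3,1)$, we claim that

$$
p^{-i}[Q(k,i)-Q(k,i+1)]=q(h-k)-qV(i+1)+V(k+i)-pV(k+i+1)
$$

is positive.

- For $k=1$, it equals $q(h-1)+pd_{i+1}$.
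- For $k\in\{2,3\}$ and $i\ge2$, it equals $q[h-k-V(i+1)]$, and (13) gives $V(i+1)\le V(3)\le pr_3<h-k$.
- For $(2,1)$, it equals $q(h-2)-qV(2)+V(3)$, and (13) gives $V(2)\le p[h-2+V(3)]$.

Each of these states is thus active exactly when $Q(k,i)>0$, a condition that is monotone in $\lambda$. Its index is below $\lambda_c$, because at that price $Q(k,j)$ decreases strictly to $S=0$ for $j\ge i$.

State $(3,1)$ is never active. Indeed, $Q(3,1)>0$ implies $V(2)\ge Q(2,1)>p\ge h-3$ by (14), and then

$$
Q(3,1)-Q(3,2)=qp[h-3-V(2)]<0.
$$

This proves indexability up to $\lambda_c$.

For $p\le1/2$ the index policy is $\mu_1$, and for $1/2<p\le2/3$ it is $\mu_2$. For $p>2/3$ and $i\ge2$, we have $Q(1,1)>Q(2,1)>Q(2,i)>Q(3,i)$. So the index policy stays after ages $1$ and $2$. Otherwise it prefers a sensor in a state $(3,i)$, $i\ge2$, to the idle sensor. By induction, only the previous sensor can be in such a state, so the policy is $\mu_D$. Since $\sqrt3-1<p_0$, Theorem 5 completes part 1.

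Part 2 is proved in Appendix C. ∎

## VI. Numerical Results

The limiting costs below are evaluations of (1), (3) and (4).

| $p$ | Random sampling | Greedy policy | Optimal policy |
|---|---|---|---|
| $1/2$ | 2.000 | 1.750 | 1.750 |
| $0.6$ | 2.500 | 2.047 | 2.047 |
| $2/3$ | 3.000 | 2.379 | 2.354 |
| $0.7$ | 3.333 | 2.553 | 2.539 |
| $3/4$ | 4.000 | 2.964 | 2.909 |

At these points the greedy policy loses less than $2\%$. Its second interval of optimality arises from a near tie: at $p=3/4$, $u_S=39/94\approx0.41489$ and $u_D=82944/200005\approx0.41471$. The interval excludes $3/4$ because the greedy threshold jumps from $3$ to $4$ there.

The value $p=3/4$ also illustrates a reversal. State $(3,1)$ becomes active at $\lambda\approx2.734$. It turns strictly passive after $\lambda\approx2.795$, where $V(2)$ crosses $h-3=1$, and remains so up to $\lambda_c\approx2.888$.

## VII. Conclusion

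For large networks of identical sensors, we determined exactly when the greedy policy is asymptotically optimal, and the answer is a union of two intervals. For $p\le3/4$, an asymptotically optimal policy needs the reports of only two sensors. The index policy is asymptotically optimal up to $p=\sqrt3-1$, and beyond that point the index does not exist. We have not determined the optimal cost for $p>3/4$, or indexability at prices above $\lambda_c$ when $p\le\sqrt3-1$.

## Appendix A

This appendix verifies the inequalities used in Theorem 5 and proves Lemma 4.

### A. The Inequalities in Step 1

We have $\Delta\ge1-\frac14-\frac{27}{256}=\frac{165}{256}$. With $p\le3/4$, this gives $0\le\alpha_k\le1$ and $0\le u_D\le\varepsilon/2$. Also $\alpha_2\ge p^2$.

If $p\le2/3$, then $\varepsilon=u=0$. Since $p(1+qp)\le1$, (6) gives $v_2\ge p^2r_2$ and then $v_1\ge p^2r_1$. This is (9).

Let $2/3<p\le3/4$. Then $\frac3{16}\le qp\le\frac29$ and $qp^2\ge\frac18$. As $\varepsilon\le1$,

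$$
u_S\le\frac{p(1-qp)}{1+qp+2qp^2}\,\varepsilon\le\frac{39}{92}\,\varepsilon,
$$

so $u\le\varepsilon/2$. From (6),

$$
v_2-u=\frac{p+p\varepsilon-(1-p^3)u}{1+qp}\ge\frac9{11}\Big(p+\frac{17}{54}\varepsilon\Big)\ge p^2+\frac\varepsilon4 .
$$

This proves the first line of (9), since $(1-\alpha_2)p^2\le(1-p^2)p^2\le1/4$. Next,

$$
v_1-u=p+(1+p)(v_2-u)\ge2p^2+p(1-qp)+\tfrac5{12}\varepsilon\ge2p^2+\tfrac{11}{12}\varepsilon .
$$

The second line of (9) requires at most $2p^2+\frac32p^2\varepsilon$, and $\frac32p^2\le\frac{27}{32}<\frac{11}{12}$.

### B. Proof of Lemma 4

At $p=2/3$ we have $u_S<0=u_D$. On $(2/3,3/4]$, $u_S-u_D$ has the sign of $f=1-\sigma-p^3\kappa$, where

$$
\sigma=\frac{q^2p}{3p-2},\qquad\kappa=\frac{1+qp+2qp^2}{\Delta(1+qp^4)}.
$$

On this interval the numerator of $\kappa$ decreases, and both factors of its denominator increase. Since $\kappa(2/3)<2.03$, we get $(p^3\kappa)'\le3p^2\kappa<3.43$.

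On the other hand,

$$
-\sigma'=\sigma\Big(\frac2q-\frac1p+\frac3{3p-2}\Big).
$$

Both factors are positive and decreasing, and their product at $3/4$ is $7/2$. Thus $f$ is strictly increasing.

Finally, $f(0.74)<0$ and $f(3/4)=\frac{13}{16}-\frac{162432}{200005}>0$. So $f$ has a unique root, which lies in $(0.74,0.75)$. Clearing denominators gives the stated equation. ∎

## Appendix B

This appendix completes the proof of Theorem 6. Let $L=\lfloor h\rfloor\ge4$. By (1),

$$
c_L-c_{L-1}=p^L[(y_{L-1}-L)-p(y_L-L)],
$$

and $y_L$ is a weighted average of $y_{L-1}$ and $L$ with positive weights. Hence $c_L-c_{L-1}$ has the sign of $y_L-L$. So $\mu_{L-1}$ beats the greedy policy in the limit whenever $y_L<L$, that is, whenever

$$
h-L<\sum_{j\le L}(L-j)w_j.
$$

**The case $L\ge5$.** Pair the terms $j$ and $L+1-j$ and apply the arithmetic–geometric mean inequality. The sum is at least

$$
\binom L3qp^{(L-1)/2}\ge\binom L3\frac{e^{-1/2}}{L+1}>1>h-L.
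$$

**The case $L=4$.** Here $3/4\le p<4/5$, and we may assume $x=y_4-4\ge0$. With $z=h-4<1$,

$$
x=\frac{z-2(p-p^3)}{1+p+p^2+p^3-3p^4}.
$$

On this range $2(p-p^3)\ge0.576$, and the denominator exceeds $1.72$. Hence $z\ge0.576$, $p>0.78$ and $x<z/4$. In the solution of (2), $v_4=px<z/5$ and $v_3=p(1+x)+p^2x$.

Modify $\mu_4$ as follows. On seeing age $4$ with no sensor marked, mark the current sensor and move to the idle sensor. Stay there until an age above $4$ appears, then return and remove the mark.

Apply Lemma 1 with $\Phi=v_k$ and $c=c_4$. Apart from the gains of idle sensors, the drift is nonzero only at departures and returns. At a departure it is $-v_4$. At a return after $D$ samples elsewhere it is $b_{D+1}$, where

$$
b_i=p^iz-\sum_{i<j\le4}qp^{j-1}v_j.
$$

The bounds above give

$$
b_2=p^2[z-qp(1+x+2px)]\ge0.59p^2z,\qquad b_3\ge0.95p^3z,\qquad b_i=p^iz\quad(i\ge4).
$$

We have $\Pr(D=1)=p^4$. For $2\le d\le5$, $\Pr(D=d)\ge qp^4$, since the visit may start at age $6-d$ and see no reset. Therefore

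$$
\mathbb E\,b_{D+1}\ge z\,[0.59p^6+qp^4(0.95p^3+p^4+p^5+p^6)]>0.23z>v_4.
$$

The detours have identically distributed lengths with finite mean. They recur with a positive frequency that does not depend on $N\ge5$. By the renewal-reward theorem and Lemmas 1 and 2, the limiting cost is strictly below $h-c_4$. ∎

## Appendix C

This appendix proves part 2 of Theorem 8. Assume $h-3>p$, and suppose that there is no reversal on $(-\infty,\lambda_c]$. Define $y$ by $py=\lambda-1+qV(1)$. Then

$$
U(k,1)=p(y-k),\qquad U(k,i)-U(k,i+1)=qp^i[h-k-V(i+1)].\tag{15}
$$

For $k<h$, let $\lambda_k$ be the largest price at which $V(k)=0$. It exists and is below $\lambda_c$, since $V(k)=0$ for $\lambda\le1$ and $V(k)>0$ at $\lambda_c$. For $k\ge h$, put $\lambda_k=\lambda_c$. In both cases,

$$
V(j)=0\ \text{ for }j\ge k,\qquad\sup_iU(k,i)=0\qquad\text{at }\lambda_k.\tag{16}
$$

For $k<h$, let $t_k$ be the least $i\ge1$ such that $V(i+1)<h-k$ at $\lambda_k$. By (15), $U(k,t_k)=0$ at that price, and $U(k,i)$ decreases strictly for $i\ge t_k$. By (14), $\lambda_k<\lambda_{k+1}$. Hence $(k,t_k)$ is active just above $\lambda_k$. As there is no reversal,

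$$
Q(k,t_k)\ge\max\Big\{0,\ \sup_{j>t_k}Q(k,j)\Big\}\qquad\text{on }[\lambda_k,\lambda_c].\tag{17}
$$

### A. The First Age That Is Sampled with a Delay

Let $n$ be the least $k$ such that $V(2)\ge h-k$ at $\lambda_k$, and put $z=h-n$. At prices up to $\lambda_3$, Lemma 7 gives $V(2)\le p<h-3$. Thus $n\ge4$.

For $k<n$ we have $t_k=1$. So on $[\lambda_n,\lambda_c]$,

$$
V(k)=p(y-k)+pV(k+1)\quad(k<n),\qquad d_k=p(1+d_{k+1})\quad(k\le n-2).\tag{18}
$$

At $\lambda_n$, (17) gives $U(n-1,1)\ge U(n-1,2)$, and (16) gives $y\le n$. Therefore

$$
z\le V(2)\le z+1,\qquad V(2)\le\sum_{j=2}^{n-1}p^{j-1}(n-j)\qquad\text{at }\lambda_n.\tag{19}
$$

We claim that $z>0$. Otherwise $\lambda_n=\lambda_c$, and $V(2)\le1$ there. If $n\ge5$, (18) gives $V(2)\ge2p>1$. If $n=4$, then $V(2)\ge p+U(3,3)=p+p^3(h-3)>p+p^4>1$. Both are contradictions. In particular, $p>3/4$.

At $\lambda_n$ we have $d_3\ge p^3$. This follows from (18) if $n\ge5$, and from (14) and $t_4\le3$ if $n=4$. Hence $d_2\ge p+p^4>1$, so $V(3)<z$ and $t_n=2$. By (14) and (17),

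$$
d_{n-1}\ge p^2\qquad\text{on }[\lambda_n,\lambda_c].\tag{20}
$$

Now consider the price $\lambda_{n+2}$. There $V(n+2)=0$, so (15) and (17) yield

$$
V(3)\le z.\tag{21}
$$

By (15), the increments of $U(n+2,\cdot)$ change sign at most once, from positive to negative. Its supremum is therefore $U(n+2,1)$ plus the sum of its positive increments. Setting this equal to zero, as (16) requires, gives

$$
p(y-n)=\sum_{l\ge1}qp^l\min\{2,\ z-V(l+1)\}.\tag{22}
$$

We show that (21) and (22) are incompatible.

### B. The Case $n\ge5$

By (18) and (20), $d_{n-2}\ge p+p^3$, and $d_k\ge p+p^2+p^4$ for $k\le n-3$. Summing the increments at $\lambda_n$ and using (19),

$$
h\ge n-1+(p+p^2+p^3)+(n-4)(p+p^2+p^4).
$$

Since $h>n\ge5$, we have $p>0.8$. Substituting repeatedly gives $p>0.87$, then $p>0.88$, and then $h\ge3.25n-7.67\ge1.7n$. Thus $p\ge15/17$, and

$$
p^n\ge\Big(1-\frac1{1.7n}\Big)^n\ge\Big(\frac{15}{17}\Big)^5>0.53.
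$$

At $\lambda_{n+2}$, Lemma 7 gives $qd_2\le p(1-p^n)$. Also $d_3\ge p$ and $d_3+d_4\ge p+p^2+p^3>2$. Inserting these bounds and (21) in (22),

$$
y-n\ge-p(1-p^n)+qp^3+2p^3=p\,[p^2(3-p)-1+p^n]>1.
$$

Iterating $V(k)\ge p(y-k)+pV(k+1)$ and using (19), we obtain

$$
V(3)\ge\sum_{j=2}^{n-1}p^{j-1}(y-1-j)>\sum_{j=2}^{n-1}p^{j-1}(n-j)\ge z.
$$

This contradicts (21).

### C. The Case $n=4$

Work at $\lambda_6$, where $V(2)\ge z\ge V(3)$ and $V(6)=0$. Put $m=\min\{2,z\}$ and $b=p^3(1-p^2)<0.186$. By (15) and (22),

$$
U(4,2)=p(y-4)+qp[V(2)-z]=\sum_{l\ge2}qp^l\min\{2,z-V(l+1)\}\ge p^3m-bV(4).
$$

Since $V(4)\ge U(4,2)$, it follows that $V(4)\ge p^3m/(1+b)$.

By (18) and (21), $V(2)-z\le p[1+z-V(4)]$. Also $q(1+z)=3p-2$. Therefore

$$
\begin{aligned}
V(3)&=p+U(4,2)-qp[V(2)-z]+pV(4)\\
&\ge qp(1+3p)+p^3m+(p+qp^2-b)V(4)\\
&\ge qp(1+3p)+\gamma p^3m,
\end{aligned}
$$

where $\gamma=(1+p+qp^2)/(1+b)>1.59$.

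If $z\le2$, then $p\le5/6$ and $qp(1+3p)>0.45$. For $z\le1$ we have $z(1-\gamma p^3)<0.33$. For $1<z\le2$ we have $p>0.8$, so $z(1-\gamma p^3)<0.38$. In both cases $V(3)>z$.

If $z>2$, then $p>5/6$ and $\gamma>1.64$. By (19), $z\le2p+p^2$, so

$$
V(3)-z\ge(2\gamma-3)p^3-qp>p(0.28p^2-q)>0.
$$

Each case contradicts (21). Hence a reversal exists.

### D. Discounting

Fix the two prices of a reversal, and let $V_\beta$ and $Q_\beta$ be the values under discount factor $\beta$. The function $V$ is a nonnegative supersolution of the discounted optimality equation, so $V_\beta\le V$ and $Q_\beta\le Q$.

For $k<h$, $Q(k,i)$ decreases in $i$ once $i\ge h$. An optimal undiscounted policy therefore uses bounded delays and stops in finite expected time. Using this policy in the discounted problem shows that $V_\beta\to V$ and $Q_\beta\to Q$ pointwise as $\beta\to1$.

The discounted value of resting in state $(k,i)$ is $\max\{0,\sup_{j>i}\beta^{j-i}Q_\beta(k,j)\}$. It is at most its undiscounted counterpart, and it converges to that counterpart because each term converges. Both strict inequalities of the reversal therefore hold for all $\beta$ close enough to one. ∎
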